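# OPTIMIZATION VIA NESTED PARTITIONS WITH SIMULATION EFFORT LINEAR IN THE DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much simulation is needed for global convergence in the nested partitions framework. Let the partition have depth $D$ and at most $M$ subregions per region, and let a run of length $t\ge v/(D\Delta^2)$ have mean squared error at most $v/t$. Suppose that, in each proper region containing the optimum, a fraction $q$ of the solutions beats every outside solution by at least $\Delta$. We give a variant of the nested partitions method that uses $v$ and $\Delta$, but not $q$, and settles permanently on the optimum after expected simulation time $O(MDv/(q\Delta^2))$. This order is optimal for complete partitions, normal outputs and $M^{-\lfloor D/2\rfloor}<q\le1/2$. Under the same restrictions, with $q$ known, we also find the optimal order of effort for stopping with a prescribed error probability. The original method with a fixed sample size can need $2^{D^2/4-O(D)}$ iterations even when $q=3/4$.

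## 1 INTRODUCTION

Many design problems require a choice from a finite set of alternatives that is too large to enumerate, and whose performance can only be estimated by simulation. Approaches include the *stochastic ruler* (Yan and Mukai, 1992), *ordinal optimization* (Ho, Sreenivas, and Vakili, 1992), and the *nested partitions* (NP) method (Shi and Ólafsson, 2000). Fan et al. (2024) survey the field.

Our starting point is Ólafsson and Shi (1999). Their Theorem 1 asserts almost sure convergence of the NP method when regions containing the optimum win their comparisons with probability at least one half. Their Theorem 5 obtains this probability, up to an error that vanishes for long runs, from $n\ge\log(1/2)/\log r$ sample points. Here $r$ is the overlap in performance between a region and its complement. Neither theorem bounds the total effort.

Later NP variants use *ranking and selection* to control each move (Ólafsson, 2004), *inherit* solutions between iterations (Kim and Ólafsson, 2002), or converge under very mild conditions (Pichitlamken and Nelson, 2003). Wu (2021) corrects the original bounds on the number of iterations. Finite-time results for *hierarchical bandits* rest on smoothness or piecewise smoothness (Bartlett, Gabillon, and Valko, 2019; Jerge and Jana, 2026), which small overlap does not imply. The closest general tool is *quantile selection* (Aziz et al., 2018; Gong and Sellke, 2023). Applying it at each of $D$ levels, with error probability $\delta/D$, gives a guarantee of order at best $MDv\log(D/\delta)/(q\Delta^2)$. It also requires the non-overlap fraction $q$ to be known.

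In this paper we change how the NP method backtracks. Given a variance bound $v$ and a lower bound $\Delta$ on the optimality gap, the new method converges on every partition, with no condition on the overlap or the sample size. Its expected effort is $O(MDv/(q\Delta^2))$, although it does not know $q$. When $q$ is known and the partition is complete, the effort needed to stop with error probability $\delta$ is at most of order

$$\frac{Mv}{q\Delta^2}\Big(D+\big(1+\log_M\tfrac1q\big)\log\tfrac1\delta\Big).$$

We prove matching lower bounds for complete partitions, normal outputs and $M^{-\lfloor D/2\rfloor}<q\le 1/2$. We also show that the original method cannot attain these bounds with a fixed sample size.

Several ingredients are borrowed. Backtracking removes a logarithm from noisy search in Feige et al. (1994) and Wang, Cohen, and Zhao (2016). In those works a local test reveals a wrong turn, whereas here a wrong branch can look correct at every later level. Knockout tournaments come from Feige et al. (1994) and Zhong and Hong (2022), preliminary screening from Nelson et al. (2001), sampling at all scales from blind search (Dietzfelbinger et al., 2010), and the drift argument from He and Yao (2001). To our knowledge, the potential that pays for re-examining old levels, the lower bound construction, and the resulting rates are new.

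Section 2 sets out the problem and the method, Section 3 contains the analysis, and Section 4 concludes.

## 2 OPTIMIZATION METHODOLOGY

We minimize $J:\Theta\to\mathbf R$, where $2\le|\Theta|<\infty$ and the minimizer $\theta_{opt}$ is unique. Simulating $\theta$ for time $t$ returns an estimate $L_t(\theta)$, and every run uses fresh randomness. Effort is total simulation time. We are given $v,\Delta>0$, and with $D$ the depth defined below we assume that

$$E\big[(L_t(\theta)-J(\theta))^2\big]\le v/t,\qquad \theta\in\Theta,\quad t\ge v/(D\Delta^2).\tag{1}$$

Bias and heavy tails are allowed. If the inequality is known only for $t\ge1$, then (1) holds after replacing $v$ by $\max\{v,D\Delta^2\}$.

Regenerative simulation satisfies this inequality for $t\ge1$ under second moment conditions. Let $L_t$ be a time average started at a regeneration, with finite mean cycle length. Let $V$ be the integral over a cycle of the absolute centered output, and suppose $EV^2<\infty$. If cycle $\nu$ is in progress at time $t$, then $t(L_t-J)$ is a sum of $\nu$ centered cycle integrals, less part of the last one. Wald's identities bound the second moment of each of these two terms by $E\nu\cdot EV^2=O(t)$.

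### 2.1 The Nested Partitions Method

**Definition 1** *Starting from $\Theta$, split every set that is not a singleton into between two and $M$ subregions. The sets that arise, including $\Theta$, are the* valid regions. *Subregions of the same region are* siblings. *The valid regions containing $x$ are*
$$\Theta=\sigma_0(x)\supset\sigma_1(x)\supset\dots\supset\sigma_{d(x)}(x)=\{x\},$$
*and $D=\max_x d(x)$. The partition is* complete *if every split has $M$ parts and $d(x)=D$ for all $x$. We write $d=d(\theta_{opt})$ and $\sigma_j=\sigma_j(\theta_{opt})$, and call $\sigma_1,\dots,\sigma_d$ the* good regions.

**Definition 2** *For $1\le j\le d$ let*
$$b_j=\min_{\theta\notin\sigma_j}J(\theta),\qquad \Psi_j=\{\theta:J(\theta)\le b_j-\Delta\}\subseteq\sigma_j .$$
*The* non-overlap fraction *is $q(J)=\min_j|\Psi_j|/|\sigma_j|$. We let $\mathcal J(q)$ be the class of functions $J$ with a unique minimizer and $q(J)\ge q$.*

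Whatever the partition, $q(J)>0$ exactly when $\theta_{opt}$ beats every other solution by at least $\Delta$. If distinct values of $J$ differ by at least $\Delta$, then $1-q(J)$ is the largest overlap $r$ of Ólafsson and Shi (1999).

The *original method* starts with $\Theta$ as its current region. It draws $n$ independent uniform points from each subregion of the current region, and also from the complement of that region if this is nonempty. A singleton serves as its own subregion. Each point is simulated for time $t$. The method moves to the subregion with the smallest output, or backtracks one level if the smallest output came from the complement. It reports the singleton visited most often.

### 2.2 Stratified Backtracking

The new method keeps an *incumbent* $x$, which represents the nested regions $\sigma_j(x)$. It samples the complement one level at a time, and it can backtrack to any level in a single move.

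**Definition 3** *The* list *of $x$ is formed as follows. For $j=1,\dots,d(x)$ in order, append the siblings of $\sigma_j(x)$. Also append $\sigma_j(x)$ itself if $j=1$ or $\lfloor\log_2|\sigma_j(x)|\rfloor<\lfloor\log_2|\sigma_{j-1}(x)|\rfloor$. These are the entries of* level $j$.

Fix $\varepsilon=10^{-6}$ and $\tau=4v/(\varepsilon\Delta^2)$. A *comparison of length $a$* of $\theta$ with $x$ simulates both for time $a\tau$ and returns $Z=(L_{a\tau}(\theta)-L_{a\tau}(x))/\Delta$. We say that it has *cost* $a$, so one unit of cost is $2\tau$ units of time. With $g=(J(\theta)-J(x))/\Delta$, assumption (1) gives

$$E[(Z-g)^2]\le\varepsilon/a,\qquad a\ge1/D.\tag{2}$$

**Definition 4** *A* sweep *from $x$ with sample size $n$ and budget $B$ has three steps.*

1. Screening. *Go through the list, drawing $n$ independent uniform points from each entry, one at a time. Draw no more points once the screening cost has reached $B$. Compare each point with $x$ at lengths $8^{-i}$, for $i=I,I-1,\dots,0$, where $I=\lfloor\log_8D\rfloor$. Discard the point as soon as $Z>4^i$.*
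2. Tournament. *If no point survives, end the sweep. Otherwise hold a knockout tournament among the survivors. In round $h=1,2,\dots$, pair the remaining points, with at most one bye, and compare each pair at length $(3/2)^h$. The point with the smaller output advances.*
3. Confirmation. *Compare the winner with $x$ at lengths $1,2,4,\dots,2^{\lfloor\log_2B\rfloor}$. Reject it as soon as $Z>-1/2$. If this never happens,* accept *it.*

**Definition 5** *Let $B_0=10^4Mn$. An* iteration *performs sweeps with budgets $B_0,2B_0,4B_0,\dots$ until a point is accepted, and makes that point the incumbent. An* epoch *with sample size $n$ performs iterations until its cost reaches $\Gamma_n=2\cdot10^4B_0D$, and abandons the sweep then in progress. The* stratified NP method *starts from any incumbent and performs epochs with $n=1,2,4,\dots$, carrying the incumbent forward.*

## 3 CONVERGENCE ANALYSIS

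We begin with the main result, and then establish the estimates on which it rests. Throughout, $C$ and $c$ denote positive absolute constants. For a procedure that maintains an estimate of the optimum, $T$ is the simulation time after which that estimate always equals $\theta_{opt}$.

### 3.1 Global Convergence

**Theorem 1** *Assume (1) and $q(J)>0$. On any partition, with probability one, the incumbent of the stratified NP method eventually equals $\theta_{opt}$ and remains there. Moreover,*
$$E[T]\le C\,\frac{MDv}{q(J)\Delta^2}.$$

**Proof:** We use two facts, proved in Theorem 4 below. If $n\ge8/q(J)$, iterations from any incumbent reach $\theta_{opt}$ at expected cost at most $1380B_0D$. For any $n$, an iteration started at $\theta_{opt}$ ever accepts a point with probability at most $1/(8n^2)$. By the first fact and Markov's inequality, an epoch with $n\ge8/q(J)$ reaches $\theta_{opt}$ with probability at least $7/8$.

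Let epoch $k$ have $n=2^k$, and put $k_0=\lceil\log_2(8/q(J))\rceil\ge3$. Let $p_k$ be the probability that epoch $k$ starts away from $\theta_{opt}$. For $k\ge k_0$,
$$p_{k+1}\le p_k/8+4^{-k},$$
and induction gives $p_k\le4^{k_0-k}$. The incumbent therefore differs from $\theta_{opt}$ at some time in epoch $k$ with probability at most $2\cdot4^{k_0-k}$. These probabilities are summable, which proves convergence.

Epoch $k$ ends before the total cost reaches $2\Gamma_{2^k}$. Hence
$$\frac{E[T]}{2\tau}\le\Gamma_{2^{k_0}}+\sum_{k\ge k_0}2\Gamma_{2^k}\cdot2\cdot4^{k_0-k}=9\Gamma_{2^{k_0}}.$$
Since $2^{k_0}<16/q(J)$, the bound follows. ∎

### 3.2 Comparing Solutions

Let $w(u)=(1+|u|)^{-3/2}$. We first show that clearly inferior points are cheap to discard, at a rate governed by $w$.

**Theorem 2** *Assume (1), and let $g=(J(\theta)-J(x))/\Delta$.*

*(a) Screening $\theta$ costs at most $8/7$. If $g\le0$, then $\theta$ is discarded with probability at most $2\varepsilon$. If $g\ge0$, the expected cost is at most $8/D+33w(g)$.*

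*(b) A tournament among $k$ points costs at most $6k$. With probability at least $0.98$, its winner is within $\Delta/4$ of the best entrant.*

*(c) Confirming $\theta$ with budget $B\ge2$ costs at most $2B$. If $g\le-3/4$, then $\theta$ is rejected with probability at most $32\varepsilon$. If $g\ge-1/4$, it is accepted with probability at most $\varepsilon B^{-2}(1+g)^{-4}$. If $g\ge0$, the expected cost is at most $2$.*

**Proof:** All probability bounds follow from (2) by the inequalities of Chebyshev and Markov.

(a) The cost is at most $\sum_i8^{-i}\le8/7$. If $g\le0$, the probability of discarding is at most $\sum_i\varepsilon8^i/16^i\le2\varepsilon$. If $0\le g<8$, then $8/7\le33w(g)$.

Now let $g\ge8$. Step $I$ costs less than $8/D$. The steps with $4^i>g/8$ cost at most $(8/7)(g/8)^{-3/2}\le26g^{-3/2}$ in total. A step $i<I$ with $4^i\le g/8$ is performed only if step $i+1$ returned $Z\le4^{i+1}\le g/2$. This has probability at most $4\varepsilon8^{i+1}/g^2$, so the step has expected cost at most $32\varepsilon/g^2$. There are at most $\sqrt g$ such steps. Finally, $27g^{-3/2}\le33w(g)$.

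(b) Round $h$ has at most $k/2^{h-1}$ matches, so the cost is at most $2k\sum_{h\ge1}(3/4)^h=6k$. Fix a best point among those entering round $h$. If it loses, its opponent is worse by at most $\Delta$ times the absolute error of that comparison. The best remaining value therefore rises in expectation by at most $\Delta\sqrt\varepsilon(2/3)^{h/2}$. The sum over $h$ is less than $5\Delta\sqrt\varepsilon$, so the total rise exceeds $\Delta/4$ with probability at most $0.02$.

(c) The lengths sum to at most $2B$. If $g\le-3/4$, the rejection probability is at most $\sum_i16\varepsilon2^{-i}\le32\varepsilon$.

If $g\ge-1/4$, then $g+1/2\ge(1+g)/3$, so a comparison of length $a$ is passed with probability at most $9\varepsilon/(a(1+g)^2)$. The last two comparisons are independent and have lengths exceeding $B/4$ and $B/2$. Both are passed with probability at most $648\varepsilon^2B^{-2}(1+g)^{-4}$, and $648\varepsilon\le1$.

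If $g\ge0$, each comparison is passed with probability at most $4\varepsilon$. The expected cost is then at most $\sum_i(8\varepsilon)^i\le2$. ∎

Every survivor has a screening cost of at least one. Screening and the tournament therefore cost at most seven times the screening cost, which is at most $B+8/7$. In particular, a sweep with $B\ge8$ costs at most $10B$.

### 3.3 Sampling Effort and Progress

For an incumbent $x$, define
$$u_j=\frac{J(x)-b_j}{\Delta},\qquad W(x)=\sum_{j=1}^dw(u_j),\qquad \Phi(x)=\sum_{j=1}^d\int_{-\infty}^{u_j}w(u)\,du.$$
Then $W(x)\le D$ and $0\le\Phi(x)\le4D$. The quantity $W$ will control the cost of an iteration. It is also the rate at which $\Phi$ falls as $J(x)/\Delta$ falls, which is why the costs telescope.

For $x\ne\theta_{opt}$, let $\ell$ be the least $j$ with $b_j\le J(x)$. It exists because $b_d\le J(x)$. For $x=\theta_{opt}$, let $\ell=d+1$. The *head* of the list consists of its entries of level at most $\ell$.

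**Theorem 3** *Assume (1) and $q(J)>0$.*

*(a) The expected cost of screening $n$ points from every entry of the head is at most $66Mn(1+W(x))$.*

*(b) Suppose $x\neq\theta_{opt}$, $n\ge8/q(J)$ and $B\ge B_0(1+W(x))/2$. With probability at least $0.9$, the sweep accepts a point $z$ with $J(z)\le b_\ell-3\Delta/4$.*

**Proof:** For $j<\ell$ we have $J(x)<b_j$, and hence $\sigma_j(x)=\sigma_j$. Divide $\Theta$ into the *rings* $\sigma_{j-1}\setminus\sigma_j$, for $1\le j<\ell$, and the *core* $\sigma_{\ell-1}$.

(a) The listed regions $\sigma_i$ with $i<\ell$ have distinct values of $\lfloor\log_2|\sigma_i|\rfloor$. Each is a union of the core and some rings. If $A$ is a ring or the core, then
$$\sum_{\text{listed }\sigma_i\supseteq A,\ i<\ell}\frac{|A|}{|\sigma_i|}\le1+1+\tfrac12+\tfrac14+\dots=3.$$
These regions thus contribute at most $3n$ points to $A$ in expectation.

The siblings of level $j<\ell$ add at most $(M-1)n$ points to ring $j$. Every point of that ring has $g\ge|u_j|$. The entries of level $\ell$, if any, add at most $Mn$ points to the core. By Theorem 2(a), the expected cost is at most
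$$(M+2)n\sum_{j<\ell}\Big(\frac8D+33w(u_j)\Big)+\frac87(M+3)n\le Mn\,(19+66W(x)).$$

(b) We claim that $\Psi_\ell$ makes up at least a fraction $q(J)/2$ of some entry of the head. If $\sigma_\ell\ne\sigma_\ell(x)$, then $\sigma_\ell$ is itself a listed sibling. Otherwise take the least $j\ge1$ with $\lfloor\log_2|\sigma_j(x)|\rfloor=\lfloor\log_2|\sigma_\ell|\rfloor$. The region $\sigma_j(x)$ is listed, contains $\sigma_\ell$, and is less than twice as large. This proves the claim.

Generate in advance the points and screening outcomes for the whole list. The sweep has the stated outcome unless one of the following events occurs.

- Screening the head costs at least $B$. By (a), this has probability less than $0.02$.
- No point of $\Psi_\ell$ is drawn from the head. This has probability at most $(1-q(J)/2)^n\le e^{-4}$.
- The first such point is discarded. It has $g\le-1$, so this has probability at most $2\varepsilon$.
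- The winner is more than $\Delta/4$ worse than the best survivor. This has probability at most $0.02$.
- A winner with $g\le-3/4$ is rejected. This has probability at most $32\varepsilon$.

The sum of these probabilities is less than $0.1$. ∎

**Theorem 4** *Assume (1) and $q(J)>0$. If $n\ge8/q(J)$, iterations from any incumbent reach $\theta_{opt}$ at expected cost at most $1380B_0D$. For any $n$, an iteration started at $\theta_{opt}$ ever accepts a point with probability at most $1/(8n^2)$.*

**Proof:** At $\theta_{opt}$ every winner has $g\ge0$. By Theorem 2(c), the probability of an acceptance is at most $\sum_{s\ge0}\varepsilon4^{-s}B_0^{-2}\le1/(8n^2)$.

Now consider an iteration from $x\ne\theta_{opt}$, and write $W=W(x)$. Let $B^*$ be the first budget to which Theorem 3(b) applies. Then $B^*\le B_0(1+W)$, and $B^*=B_0$ if $W\le1$. From $B^*$ onward, each sweep ends the iteration with probability at least $0.9$. The iteration therefore ends almost surely, at some point $x'$, and its expected cost is at most

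$$10B^*\Big(1+\sum_{s\ge0}(0.2)^s\Big)\le23B_0(1+W).\tag{3}$$

To bound the change in $\Phi$ we use

$$(1+|y|)^{-3/2}w(u)\le w(u+y)\le(1+|y|)^{3/2}w(u).\tag{4}$$

Accepting a point with $g>0$ raises $\Phi$ by at most $(1+g)^{5/2}W$. By Theorem 2(c), a sweep with budget $B$ contributes at most $\varepsilon W/B^2$ to the expected rise. Summing over sweeps gives
$$E\big[(\Phi(x')-\Phi(x))^+\big]\le\varepsilon W.$$

For the decrease there are two cases.

Suppose $W\le1$. Theorem 3(b) applies to the first sweep. With probability at least $0.9$, every $u_j$ decreases, and $u_\ell$ passes from a nonnegative value to at most $-3/4$. Then $\Phi$ falls by at least $\int_{-3/4}^0w>1/3\ge(1+W)/6$.

Suppose $W>1$. By Theorem 2(c), the probability that some sweep accepts a point with $g>-1/4$ is at most $\sum_s4\varepsilon4^{-s}B_0^{-2}<0.1$. Outside that event, (4) shows that $\Phi$ falls by at least $\frac14(\frac45)^{3/2}W\ge W/6\ge(1+W)/12$.

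In both cases,

$$E[\Phi(x)-\Phi(x')]\ge0.075(1+W)-\varepsilon W\ge(1+W)/15.\tag{5}$$

Sum (5) over the iterations that precede the first visit to $\theta_{opt}$, truncating at a fixed number of iterations and then letting that number grow. Since $0\le\Phi\le4D$, the expected sum of $1+W$ over these iterations is at most $60D$. Hence $\theta_{opt}$ is reached, and by (3) the expected cost is at most $1380B_0D$. ∎

### 3.4 Stopping and Lower Bounds

A known lower bound $q$ on the non-overlap fraction allows the method to stop. Put $\lambda=\lfloor\log_M(1/q)\rfloor+1$, so that $M^{-\lambda}<q\le M^{1-\lambda}$.

**Theorem 5** *Assume (1), and let $0<q\le1$ and $0<\delta\le1/8$ be given. There is a procedure that, for every $J\in\mathcal J(q)$, returns $\theta_{opt}$ with probability at least $1-\delta$ in expected time at most*
$$C\,\frac{Mv}{q\Delta^2}\Big(D+(1+W(\theta_{opt}))\log\frac1\delta\Big).$$
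*On a complete partition, $W(\theta_{opt})\le2\lambda$.*

**Proof:** Let $n=\lceil8/q\rceil$, $m=\lceil\log_{10}(2/\delta)\rceil$ and $B=B_0D+m$. A *round* consists of one epoch followed by up to $m$ sweeps with budget $B$ from the resulting incumbent $x$. If one of these sweeps accepts a point, start a new round. Otherwise return $x$.

If $x\ne\theta_{opt}$, Theorem 3(b) applies because $W(x)\le D$. The round then returns $x$ with probability at most $10^{-m}$, and its sweeps have expected cost at most $(10/9)\cdot10B$.

By Theorem 4, $x=\theta_{opt}$ with probability at least $3/4$. In that case the round returns $x$ with probability at least $1-m\varepsilon/B^2\ge1-\varepsilon$. The head is now the whole list, so by Theorems 2 and 3(a) each sweep has expected cost at most $462Mn(1+W(\theta_{opt}))+2$.

The expected number of rounds is therefore at most two, and the error probability is at most $2\cdot10^{-m}\le\delta$. Adding the costs gives the time bound.

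On a complete partition, $|\Psi_j|>|\sigma_{j+\lambda}|$ whenever $j+\lambda\le D$. Some point of $\Psi_j$ thus lies outside $\sigma_{j+\lambda}$, so $b_{j+\lambda}\le b_j-\Delta$. Also $b_j\ge J(\theta_{opt})+\Delta$ for every $j$. Hence $|u_j|\ge1+\lfloor(D-j)/\lambda\rfloor$ at $\theta_{opt}$, and $W(\theta_{opt})\le\lambda\sum_{k\ge2}k^{-3/2}\le2\lambda$. ∎

We next show that Theorems 1 and 5 are of the right order. A competing procedure may be randomized, may know $q$, and may choose solutions and run lengths adaptively. We require only that it make finitely many runs in bounded time.

**Theorem 6** *Let the partition be complete, let $M^{-\lfloor D/2\rfloor}<q\le1/2$, and let $L_t(\theta)$ be normal with mean $J(\theta)$ and variance $v/t$.*

*(a) Every procedure satisfies $\sup_{J\in\mathcal J(q)}E[T]\ge cMDv/(q\Delta^2)$.*

*(b) Let $0<\delta\le1/8$. Every procedure that returns $\theta_{opt}$ with probability at least $1-\delta$ for all $J\in\mathcal J(q)$ has worst-case expected time at least*
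$$c\,\frac{Mv}{q\Delta^2}\Big(D+\lambda\log\frac1\delta\Big).$$

**Proof:** The assumption on $q$ gives $D\ge2\lambda$. We use the chain rule for Kullback–Leibler divergence, as in Kaufmann, Cappé, and Garivier (2016). For the record of a procedure up to a stopping time, the divergence of its law under $J_0$ from its law under $J$ is

$$E_{J_0}\sum_{\text{observed runs }(\theta,t)}\frac{t\,(J(\theta)-J_0(\theta))^2}{2v}.\tag{6}$$

*A block.* Let $R$ be a valid region with at least $2\lambda$ levels below it. Fix a *decoy* region $Y$ that lies $\lambda$ levels below $R$. The regions on the path to $Y$, excluding $R$ and including $Y$, have $\lambda(M-1)$ siblings in all.

Each sibling contains $M^\lambda$ valid regions $\lambda$ levels further down. From these form $\lfloor M^\lambda/k\rfloor$ disjoint unions of $k=\lceil qM^\lambda\rceil$ regions each, and call the unions *candidates*. Since $k\le2qM^\lambda$, the total number of candidates is
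$$K=\lambda(M-1)\lfloor M^\lambda/k\rfloor\ge\lambda M/(8q).$$
Also $K\ge2$, because $\lambda\ge2$ when $M=2$. In each candidate $G$, fix one of its $k$ regions and call it $R(G)$.

Given a number $a$ and a candidate $G$, set $J=a-\Delta$ on $Y$, $J=a-3\Delta$ on $G\setminus R(G)$, and $J=a$ on $R\setminus(Y\cup G)$. Suppose that $J\le a-4\Delta$ on $R(G)$ and $J\ge a$ outside $R$. Then every valid region $\sigma$ with $R(G)\subseteq\sigma\subsetneq R$ has non-overlap fraction at least $q$. The required points are supplied by $Y$ if $\sigma\supset Y$, by $G$ if $\sigma$ is the sibling containing $G$, and by $R(G)$ if $\sigma$ is smaller than that sibling.

*A random problem.* Let $m=\lfloor D/(2\lambda)\rfloor$ and $R_1=\Theta$. For $i=1,\dots,m$, build a block on $R_i$ with $a=a_i=-4\Delta(i-1)$ and a uniformly random candidate $G_i$. Put $R_{i+1}=R(G_i)$.

Choose $\theta_{opt}$ uniformly in $R_{m+1}$. On $R_{m+1}$, let $J(\theta)$ equal $-4\Delta m$ minus $\Delta$ times the number of good regions that contain $\theta$ and lie strictly inside $R_{m+1}$. Every resulting $J$ belongs to $\mathcal J(q)$.

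Consider a procedure that always stops by time $t_{\max}$ and is correct with probability at least $3/4$ throughout $\mathcal J(q)$. Fix $i$ and condition on $G_1,\dots,G_{i-1}$. Let $J_0$ agree with $J$ outside $G_i$ and equal $a_i$ on $G_i$. This function does not depend on $G_i$ or on the later choices.

A fixed $\theta\in R_i$ lies in $G_i$ with probability at most $1/K$. Given that it does, let $X$ count the later random sets containing $\theta$. These sets are $G_{i+1},\dots,G_m$, followed by the good regions strictly inside $R_{m+1}$. Then $P[X\ge s]\le2^{-s}$ and $|J(\theta)-J_0(\theta)|\le5\Delta(1+X)$. Since $E(1+X)^2\le6$,

$$E\big[(J(\theta)-J_0(\theta))^2\big]\le150\Delta^2/K.\tag{7}$$

Put $S=Kv/(2400\Delta^2)$. Watch the procedure until it stops or its time spent in $R_i$ reaches $S$. In the latter case, leave the current run unobserved. By (6) and (7), the divergence of this record, averaged over $J$, is at most $1/32$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. Any guess of $G_i$ from the record is therefore correct with probability at most $1/K+1/8\le5/8$.

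Use the following guess. If the time in $R_i$ reached $S$, guess the candidate that received more than $S/2$ of it, if there is one. If the time did not reach $S$, guess the candidate containing the returned solution, if there is one.

Let $T_i$ be the total time spent in $R_i\setminus G_i$. The guess is correct whenever the procedure is correct and $T_i<S/2$. Hence $P[T_i\ge S/2]\ge3/4-5/8$, and $E[T_i]\ge S/16$. The sets $R_i\setminus G_i$ are disjoint, so

$$t_{\max}\ge mS/16\ge cMDv/(q\Delta^2).\tag{8}$$

For (a), stop the procedure at any time greater than $4\sup_JE[T]$ and return its estimate. By Markov's inequality, (8) applies. Stopping at eight times the worst-case expected time similarly gives the first term in (b).

*The second term in (b).* Build one block, with $a=0$, on a region $R$ of depth $D-2\lambda$. Outside $R$, let $J_0(\theta)$ be $\Delta$ times the number of valid regions that contain $R$ but not $\theta$. Let $J_0=0$ on $R\setminus Y$. Let $J_0=-\Delta$ on $Y$, except for one point with value $-2\Delta$.

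For each candidate $G$, obtain $J_G$ by changing $J_0$ on $G$ only. Give $J_G$ the value $-3\Delta$ on $G\setminus R(G)$ and $-4\Delta$ on $R(G)$, except for one point of $R(G)$ with value $-5\Delta$.

The checks for a block remain valid with the extra point in $Y$. Valid regions strictly inside $Y$ or $R(G)$ have at most $M^{\lambda-1}\le1/q$ points, so a single point suffices there. Thus $J_0$ and all $J_G$ lie in $\mathcal J(q)$, and $J_G$ has a different optimum from $J_0$.

We may assume that the expected time under $J_0$ is finite. By (6) and the data processing inequality,
$$\frac{25\Delta^2}{2v}E_{J_0}[\text{time in }G]\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac1\delta .$$
Summing over the $K$ disjoint candidates gives the second term. The larger of the two terms is at least half their sum. ∎

### 3.5 The Original Method

Finally, we examine the unmodified method. Part (a) below replaces the sample size condition by an explicit condition on the run length. It is a quantitative form of the absorbing state argument of Shi and Ólafsson (2000). Part (b) shows why a modification is needed for efficiency.

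**Theorem 7** *Consider the original method with fixed $n\ge1$ and run length $t$.*

*(a) Let $\rho=\max_{\theta\ne\theta_{opt}}P[L_t(\theta)\le L_t(\theta_{opt})]$, for independent runs. If $(M+1)n\rho\le(2|\Theta|)^{-2D}$, the method converges to $\theta_{opt}$ with probability one, on any partition.*

*(b) Take the complete binary partition, $\Delta=1$, and normal outputs of variance $v/t$. For all sufficiently large even $D$ and every $t>0$, there is $J\in\mathcal J(3/4)$ for which the expected number of iterations to reach $\{\theta_{opt}\}$ is at least $2^{D^2/4-O(D)}$. If $t\le vD^2/200$, then with probability one the reported solution is eventually always wrong. The threshold for $D$ and the implied constant depend only on $n$.*

**Proof:** The current region is a Markov chain on a tree. In stationarity, the flows across each edge in its two directions are equal.

(a) With probability at least $1/|\Theta|$, the first point drawn from the part containing $\theta_{opt}$ is $\theta_{opt}$ itself. It then beats the points from all other parts with probability at least $1-Mn\rho\ge1/2$. Every step toward $\{\theta_{opt}\}$ thus has probability at least $1/(2|\Theta|)$, and the stationary distribution $\pi$ is unique.

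The chain leaves $\{\theta_{opt}\}$ with probability at most $n\rho$. Any other singleton $\xi$ is at most $2D$ edges away, so
$$\pi(\xi)\le n\rho\,(2|\Theta|)^{2D}\pi(\{\theta_{opt}\})<\pi(\{\theta_{opt}\}).$$
The ergodic theorem gives the result.

(b) Let $D=2h$ and $\Theta=\{0,1\}^D$, with valid regions given by prefixes. Let $\zeta(\theta)$ be the number of leading zeros, and define
$$J(\theta)=\begin{cases}H-\zeta(\theta),&\zeta(\theta)<h\quad(\textit{outer}),\\ 2H,&\zeta(\theta)>h\text{ and }\theta\text{ ends in }11\quad(\textit{poor}),\\ -\zeta(\theta),&\text{otherwise}\quad(\textit{inner}).\end{cases}$$
Choose $H$ so large that, whichever points are drawn in an iteration, their outputs respect the order inner, outer, poor with probability at least $1-2^{-D}$. Every point of $\sigma_j$ that is not poor lies in $\Psi_j$, so $q(J)\ge3/4$.

Let $\eta=\{\theta:\zeta(\theta)=h\}$, on which $J$ is constant. From $\sigma_h$ the chain moves to $\eta$ with probability at least $4^{-n}/2$, since all points drawn from $\sigma_{h+1}$ may be poor.

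From a valid region within $\eta$, backtracking requires either a point of the complement to fall in $\sigma_h$ or the order to fail. This has probability at most $\beta=2n2^{-h}$. By symmetry, each of the two subregions of a nonsingleton region within $\eta$ is chosen with probability at least $1/4$ when $h$ is large. Thus every singleton $\xi\subset\eta$ satisfies
$$\pi(\xi)/\pi(\sigma_h)\ge2^{h^2-O(h)}.$$

Within $\eta$, the depth is a birth and death chain. Its expected time to climb one level from a singleton is at least $1/\beta$. This expected time is multiplied by at least $(1-\beta)/\beta$ at each level above. Leaving $\eta$ therefore takes at least $2^{h^2-O(h)}$ iterations in expectation. The chain must visit $\sigma_h$ before reaching the optimum, which proves the first claim.

For $h<j\le D-3$, the chain backtracks from $\sigma_j$ with probability at least $16^{-n}/4$. It suffices that all $2n$ points from the subregions be poor, that one point from the complement be outer, and that the order hold.

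For $j\ge D-2$, the complement contains the point $0^{D-3}100$, whose value is $3-D$. This point is drawn first with probability at least $2^{-D}$, and its output is below $-D$ with probability at least $ce^{-9t/v}$. All outputs from the subregions exceed $-D$ with probability at least $4^{-n}$. Consequently,
$$\pi(\{\theta_{opt}\})/\pi(\sigma_h)\le2^{O(h)}e^{27t/v}.$$
If $t\le vh^2/50$, then $27t/v\le0.54h^2$, and $0.54<\log2$. Hence $\pi(\xi)>\pi(\{\theta_{opt}\})$ for large $h$, and the ergodic theorem proves the second claim. ∎

For normal outputs with optimality gap at least $\Delta$ we have $\rho\le e^{-t\Delta^2/(4v)}$. On complete binary partitions with fixed $n$, the run length that guarantees convergence of the original method is therefore of exact order $D^2v/\Delta^2$.

The example has $r\le1/4$, so it meets the sample size condition of Ólafsson and Shi (1999) for every $n$. For $n=1$ and $t\ge v$, each good region also beats each valid region disjoint from it with probability at least $\frac34\cdot0.76>\frac12$. Convergence can still fail, because the overlap gives no such guarantee for the complement of a wrong region. Stratifying that complement removes the difficulty.

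## 4 CONCLUSIONS

We have replaced a sufficient condition for convergence of the NP method by a bound on the total simulation effort of a stratified variant. The bound is linear in the depth, holds on every partition under the mean squared error assumption (1), and needs no knowledge of the overlap. For complete partitions, normal outputs and $M^{-\lfloor D/2\rfloor}<q\le1/2$, both this bound and its fixed-confidence counterpart are optimal up to absolute constants.

The method does require $v$ and $\Delta$. Its constants were chosen to keep the proofs short and are far too large for direct use. We have also counted only simulation time, and have not sought to minimize the number of separate runs.
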